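# Which Rank Scores Are Valid under All Stable Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step R-estimators based on stable scores have been recommended for linear models because they are efficient under one prescribed stable law and, reportedly, root-$n$ consistent under all the others. The second property depends on the sign of a cross-information quantity. We show that the cross-information of a square-integrable score is nonzero under every stable law if and only if the score is monotone. No non-Gaussian stable score is monotone, and the one-step estimator built on any such score with skewness $|b_0|<1$ is inconsistent on a nonempty open set of stable laws. We also show that the worst-case efficiency of a score relative to a monotone one is the same over the stable family as over all densities. Hence no fixed score uniformly improves on least absolute deviations. On the other hand, cross-information vanishes only on a null set of stable laws. Equivalently, the stable scores indexed by any set of positive measure span a dense subspace of all scores. Finally, two scores suffice to combine prescribed efficiency, root-$n$ consistency under every stable law, and dominance over least absolute deviations.

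## 1. Introduction.

Ranks are attractive in regression with stable errors because they require no moments and no knowledge of the tail index $\alpha$ or the skewness $b$. Hallin, Swan, Verdebout and Veredas (2013), henceforth HSVV, proposed to correct the least absolute deviations (LAD) estimator by one step along a rank statistic with score $J$. Under error density $g$, the appropriate step size is the reciprocal of a cross-information quantity $\mathcal J(J,g)$, and it is estimated by a search over the positive half-line. With $J$ the optimal score of a stable law, HSVV state that the resulting estimator is efficient under that law and root-$n$ consistent under every other one.

This presupposes $\mathcal J(J,g)>0$. Positivity is automatic for increasing scores, but stable scores redescend. We therefore ask: *for which scores does the cross-information never vanish on the stable family, and how large can its zero set be for the others?*

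### 1.1. Earlier work on cross-information.

Four lines of work come close to this question.

(a) *Estimation of cross-information.* The line search goes back to Hallin, Oja and Paindaveine (2006) and Cassart, Hallin and Paindaveine (2010). It is designed for a positive target. The asymptotic relative efficiencies (AREs) tabulated by HSVV involve only $\mathcal J^2$, so they do not reveal its sign.

(b) *Bounds over all densities.* Hodges and Lehmann (1961) proved that the ARE of Wilcoxon to van der Waerden scores is at most $6/\pi$. Gastwirth (1970) obtained related bounds from the derivatives of the scores. Sharpness is shown there with densities constructed for the purpose. See also Behnen (1972), who treats local unbiasedness and ARE bounds over nonparametric classes of alternatives.

(c) *Small tail indices.* Maaroufi *et al.* (2011) and Hallin, Swan and Verdebout (2013) observed numerically that several of these bounds are approached by symmetric stable laws as $\alpha\to0$. This is the closest antecedent of Proposition 2.1 below, which proves those observations and extends them to skewed laws and nonsmooth scores.

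(d) *Monotone and non-monotone scores.* Feng *et al.* (2024) identify the best monotone score for a given density; its efficiency under Cauchy errors is about $0.878$. Tu *et al.* (2026) study rank regression with scores whose loss need not be convex. Kawamo and Masuda (2024) apply a Cauchy quasi-likelihood to stable errors after removing skewness by differencing. To our knowledge, it has not been shown that validity over the stable family forces monotonicity.

### 1.2. Valid scores under stable errors.

The stable family has only two shape parameters, so one might expect it to tolerate many scores that fail elsewhere. We show that it tolerates only the monotone ones (Proposition 2.2). It is also least favorable for every comparison with a monotone score (Proposition 2.3). Both facts follow from an inversion formula: as $\alpha\to0$, the cross-information, viewed as a function of skewness, reproduces the derivative of the score.

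Our second result applies to any range of tail indices, including those met in finance. A nonzero score cannot be orthogonal to a set of stable scores of positive measure (Proposition 2.4). For instance, the scores with $1.7<\alpha<1.8$ and $|b|<0.1$ already span a dense subspace of all scores. The proof uses quasi-analytic continuation across $\alpha=1$.

Section 3 shows that the one-step estimator is inconsistent when cross-information is negative, gives an explicit example, and provides a remedy. Proofs are collected in the Appendix.

## 2. Cross-information under stable densities.

### 2.1. An inversion formula.

Let $\mathcal F$ be the class of absolutely continuous densities with finite Fisher information for location; it contains all stable densities $f_{\alpha,b}$. For $g\in\mathcal F$ with distribution function $G$, put
$$\varphi_g:=-g'/g,\qquad J_g:=\varphi_g\circ G^{-1},\qquad h_g:=g\circ G^{-1}.$$
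Then $h_g'=-J_g$ and $h_g(0+)=h_g(1-)=0$. We write $J_{\alpha,b}$ for the stable score $J_{f_{\alpha,b}}$.

A *score* is a nonzero element of $L^2_0$, the space of square-integrable functions on $(0,1)$ with mean zero. Monotonicity is understood up to a null set. Define
$$\mathcal J(J,g):=\langle J,J_g\rangle,\qquad \mathrm{ARE}_g(J_1/J_2):=\frac{\mathcal J^2(J_1,g)\,\|J_2\|^2}{\mathcal J^2(J_2,g)\,\|J_1\|^2}.$$
LAD estimation corresponds to $J_{\rm L}(u):=\operatorname{sign}(u-1/2)$ (HSVV, Proposition 2.4). For nondecreasing $J$, truncation and integration by parts give
$$\mathcal J(J,g)=\int_{(0,1)}h_g\,dJ\ \ge 0. \tag{1}$$

We use Zolotarev's (1986) parametrization. On
$$\Omega:=\{(\alpha,q):\ 0<q<1,\ 0<\alpha<1/\max(q,1-q)\},$$
let $g_{\alpha,q}$ be the density with characteristic function
$$\phi(s)=\exp\{-(se^{-i\vartheta})^\alpha\},\qquad s>0,\qquad \vartheta:=\pi(1/2-q).$$
It is smooth and positive, and it gives mass $q$ to $(-\infty,0)$. For $\alpha\ne1$ it equals $f_{\alpha,b}$ up to location and scale, with $b=\tan(\alpha\vartheta)/\tan(\pi\alpha/2)$. Off the line $\alpha=1$, the map $(\alpha,q)\mapsto(\alpha,b)$ is a diffeomorphism onto $\{0<\alpha<2,\ \alpha\neq1,\ |b|<1\}$. A change of location and scale multiplies $\mathcal J$ by a positive constant. Put
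$$M_J(\alpha,q):=\mathcal J(J,g_{\alpha,q}),\qquad \kappa_\alpha:=\int g_{\alpha,1/2}^2=\frac{\Gamma(1+1/\alpha)}{\pi\,2^{1/\alpha}}.$$

**Proposition 2.1.** *Let $J\in L^2_0$.*

*(i) The function $M_J$ is continuous on $(0,1)^2$. For every $\psi\in C^1_c(0,1)$,*
$$\lim_{\alpha\to0}\ \kappa_\alpha^{-1}\int_0^1\psi(q)M_J(\alpha,q)\,dq=-\int_0^1\psi'(u)J(u)\,du .$$

*(ii) If $|b|<1$ and $J$ is continuously differentiable near $(1-b)/2$, then*
$$\lim_{\alpha\to0}\ \mathcal J(J,f_{\alpha,b})\Big/\!\int f_{\alpha,b}^2=J'\Big(\frac{1-b}2\Big).$$

For $b=0$, part (ii) yields the limiting AREs $6/\pi$, $2\pi^2/3$ and $4\pi$ between Wilcoxon, van der Waerden and Cauchy scores that Hallin, Swan and Verdebout (2013) observed numerically.

### 2.2. The sign of cross-information.

**Proposition 2.2.** *Let $J$ be a score.*

*(i) $\mathcal J(J,f_{\alpha,b})\ge0$ for all $(\alpha,b)$ if and only if $J$ is nondecreasing.*

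*(ii) $\mathcal J(J,f_{\alpha,b})\neq0$ for all $(\alpha,b)$ if and only if $J$ is monotone.*

*(iii) If $J$ is not monotone, there is $\alpha_J>0$ such that, for every $\alpha<\alpha_J$, the function $b\mapsto\mathcal J(J,f_{\alpha,b})$ takes positive, zero and negative values on $(-1,1)$. Each strict sign holds on a nonempty open set of pairs $(\alpha,b)$.*

Part (iii) applies to every non-Gaussian stable score $J_f$. If $J_f$ were nondecreasing, $f$ would be log-concave and so have finite variance. If it were nonincreasing, (1) would give $\|J_f\|^2=\mathcal J(J_f,f)\le0$. The rank tests of Hallin *et al.* (2011) based on such scores thus have trivial local power under some stable laws.

The same principle determines worst-case efficiencies.

**Proposition 2.3.** *Let $J_1,J_2$ be scores of unit norm, with $J_2$ nondecreasing. With the convention $\sup\emptyset=0$, put*
$$c_*:=\sup\{c\ge0:\ J_1-cJ_2\ \text{ or }\ -J_1-cJ_2\ \text{ is nondecreasing}\}.$$
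*Then*
$$\inf_{\alpha,b}\mathrm{ARE}_{f_{\alpha,b}}(J_1/J_2)=\inf_{g\in\mathcal F:\ \mathcal J(J_2,g)>0}\mathrm{ARE}_g(J_1/J_2)=c_*^2\le\langle J_1,J_2\rangle^2 .$$
*In particular, the infimum is less than one unless $J_1=\pm J_2$.*

Thus no score, monotone or not, dominates LAD over the stable family. For $J_2=J_{\rm L}$, the constant $c_*$ is half the size of the jump of $J_1$ at $1/2$ if $J_1$ is monotone, and zero otherwise. Every continuous score therefore has worst-case ARE zero with respect to LAD. This is compatible with the numerical finding of HSVV that $J_{1.4,0}$ beats LAD for $1\le\alpha\le2$, but no such finding can extend to all stable laws.

### 2.3. The zeros of cross-information.

**Proposition 2.4.** *For every score $J$, the set $\{(\alpha,b):\mathcal J(J,f_{\alpha,b})=0\}$ is Lebesgue-null. Equivalently, for every $A\subset(0,2)\times(-1,1)$ of positive measure, the linear span of $\{J_{\alpha,b}:(\alpha,b)\in A\}$ is dense in $L^2_0$.*

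Applying this to $J_1+J_2$ and $J_1-J_2$ shows that an efficiency surface identifies its score. If two scores of unit norm have equal AREs with respect to LAD on a set of stable laws of positive measure, then $J_1=\pm J_2$.

## 3. Consequences for one-step R-estimation.

### 3.1. Failure of the line search.

Consider the model $X_i=a+\mathbf c_i'\beta+\epsilon_i$, $i=1,\dots,n$, with $\beta\in\mathbb R^K$, $\sum_i\mathbf c_i=0$, and i.i.d. errors with density $g\in\mathcal F$. We keep the assumptions of HSVV.

**Assumption (A1).** The matrices $\mathbb C_n:=n^{-1}\sum_i\mathbf c_i\mathbf c_i'$ are positive definite, with positive definite limit $\mathbb K^{-2}$.

**Assumption (A2).** $\max_i|\mathbf c_i|=o(n^{1/2})$.

**Assumption (B).** $J$ is a difference of two nondecreasing, right-continuous, square-integrable functions.

Non-Gaussian stable scores with $|b|<1$ are smooth and of bounded variation, so they satisfy (B) (HSVV, Section 2.2).

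Put $\nu:=(n\mathbb C_n)^{-1/2}$ and $\mathbf d_i:=\mathbb C_n^{-1/2}\mathbf c_i$. Let $R_i(\mathbf t)$ be the rank of $X_i-\mathbf c_i'\mathbf t$, with ties broken by index, and define
$$\Delta_J(\mathbf t):=n^{-1/2}\sum_iJ\Big(\frac{R_i(\mathbf t)}{n+1}\Big)\mathbf d_i,\qquad S_J(\tau):=\Delta_J(\beta+\nu\tau).$$
We use the following classical facts (HSVV, Proposition 2.2 and the proof of Proposition 2.4; Heiler and Willers 1988 for uniformity). With $U_i:=G(\epsilon_i)$, and for every $L<\infty$,
$$S_J(0)=n^{-1/2}\sum_iJ(U_i)\mathbf d_i+o_P(1),\qquad \sup_{|\tau|\le L}|S_J(\tau)-S_J(0)+\mathcal J(J,g)\tau|=o_P(1). \tag{2}$$
If $h_g(1/2)>0$, then also
$$\tau_0:=\nu^{-1}(\hat\beta_{\rm LAD}-\beta)=\frac{n^{-1/2}}{2h_g(1/2)}\sum_iJ_{\rm L}(U_i)\mathbf d_i+o_P(1). \tag{3}$$

Let $D:=\Delta_J(\hat\beta_{\rm LAD})$ and $\ell(v):=D'\Delta_J(\hat\beta_{\rm LAD}+v\nu D)$. The estimator of HSVV is
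$$\hat\beta_J:=\hat\beta_{\rm LAD}+\hat v\,\nu D.$$
Here $\hat v$ is found by scanning a grid of fixed mesh on $[0,\infty)$ until $\ell$ becomes negative, and interpolating in the last cell. If the scan never stops, we set $|\hat\beta_J-\beta|:=\infty$.

**Proposition 3.1.** *Let (A1), (A2) and (B) hold, with $J$ not monotone and $g$ stable.*

*(i) If $\mathcal J(J,g)\le0$, then $n^{1/2}|\hat\beta_J-\beta|\to\infty$ in probability.*

*(ii) If $\mathcal J(J,g)<0$, $J$ is locally absolutely continuous, and the $\mathbf c_i$ are uniformly bounded, then $\mathrm P(|\hat\beta_J-\beta|>\delta)\to1$ for some $\delta>0$.*

By Proposition 2.2, for bounded designs and every $\alpha_0<2$, $|b_0|<1$, the estimator based on $J_{\alpha_0,b_0}$ is therefore inconsistent on a nonempty open set of stable laws. This happens even though it starts from a root-$n$ consistent estimator. Proposition 2.3 of HSVV needs the additional hypothesis $\mathcal J(J,g)>0$.

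### 3.2. An explicit example.

Take the Cauchy score $J_{\rm C}(u)=-\sin2\pi u$. The limit in Proposition 2.1(ii) is $2\pi\cos\pi b$, which is negative for $1/2<|b|<1$.

The tail index need not be very small. For the Lévy law ($\alpha=1/2$, $b=1$), we have $h(u)=z^3e^{-z^2/2}/\sqrt{2\pi}$ with $z=\Phi^{-1}(1-u/2)$. This function increases until $z=\sqrt3$, that is $u\approx0.083$, and decreases afterwards. Normal tables give:

| $u$ | 0.02 | 0.04 | 1/6 | 1/4 | 1/3 | 5/12 | 1/2 |
|---|---|---|---|---|---|---|---|
| $h(u)$ | 0.3356 | 0.4194 | 0.4055 | 0.3134 | 0.2262 | 0.1537 | 0.0975 |

In $\mathcal J=\int h\,dJ_{\rm C}$, only $[1/4,3/4]$ contributes positively, and its contribution is at most
$$0.314(0.134)+0.227(0.367)+0.154(0.5)+0.098<0.31 .$$
We have $h\ge0.313$ on $[0.02,1/4]$ and $h\ge0.405$ on $[0.04,1/6]$. The negative contribution thus has absolute value at least
$$0.313(0.874)+0.092(0.617)>0.33 .$$
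Hence $\mathcal J<0$, and for bounded designs the Cauchy-score estimator is inconsistent under Lévy errors. Since $\langle J_f,J_g\rangle$ is symmetric in $f$ and $g$, so is the Lévy-score estimator under Cauchy errors.

### 3.3. Combining scores.

A remedy is to estimate cross-information together with its sign, and to use more than one score. Both devices are classical (Kraft and van Eeden 1972; Beran 1974). What is new below is parts (i) and (iii), which rest on Proposition 2.4.

Let $J_1,\dots,J_m$ be linearly independent scores satisfying (B). Let $\boldsymbol\Gamma$ be their Gram matrix and $\Pi$ the orthogonal projection onto their span. For a fixed unit vector $\mathbf e$, put
$$\hat\mu_k:=\mathbf e'\{\Delta_{J_k}(\hat\beta_{\rm LAD})-\Delta_{J_k}(\hat\beta_{\rm LAD}+\nu\mathbf e)\},\qquad \hat w:=\frac{\boldsymbol\Gamma^{-1}\hat\mu}{\hat\mu'\boldsymbol\Gamma^{-1}\hat\mu},$$
with $\hat w:=0$ if $\hat\mu=0$, and define
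$$\hat\beta^*:=\hat\beta_{\rm LAD}+\nu\sum_k\hat w_k\Delta_{J_k}(\hat\beta_{\rm LAD}).$$

**Proposition 3.2.** *Let (A1) and (A2) hold, and let $g\in\mathcal F$ satisfy $h_g(1/2)>0$. If $\Pi J_g\ne0$, then $n^{1/2}(\hat\beta^*-\beta)$ is asymptotically $\mathcal N(0,\|\Pi J_g\|^{-2}\mathbb K^2)$. In particular:*

*(i) For $m=1$, $\hat\beta^*$ is root-$n$ consistent under almost every stable law.*

*(ii) For $(J_1,J_2)=(J_{\rm L},J_{\alpha_0,b_0})$, it is root-$n$ consistent and at least as efficient as LAD under every stable law, and it is efficient under $f_{\alpha_0,b_0}$.*

*(iii) Every set $A$ as in Proposition 2.4 indexes a sequence of stable scores, not depending on $g$, such that the efficiency of $\hat\beta^*$ based on the first $m$ of them tends to one as $m\to\infty$.*

## 4. Conclusion.

A single rank score cannot be both optimal at a non-Gaussian stable law and informative at all stable laws. Nor can it improve on LAD throughout the family. Both obstacles disappear once two scores are combined, and the stable scores from any parameter region of positive measure can approximate the optimal score of any density in $\mathcal F$.

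Skewness is essential to our arguments. We leave open whether some non-monotone score dominates LAD over all *symmetric* stable laws. We also do not determine the threshold $\alpha_J$ for particular scores.

## 5. Appendix.

Positive constants $c$ and $C$ may change from line to line.

**Proof of Proposition 2.1.** Let $\alpha<1$, and let $q$ range over a compact interval $Q\subset(0,1)$. Constants depend on $Q$ but not on $\alpha$. Write $g=g_{\alpha,q}$ and $g_*=g_{\alpha,1/2}$, with distribution functions $G$ and $G_*$.

*Step 1: uniform bounds.* Let $V>0$ satisfy $\mathrm Ee^{-sV}=e^{-s^\alpha}$. Let $Y$ be an independent Cauchy variable with distribution function $P_q$ and density
$$p_q(y)=\frac{\sin\pi q}{\pi(y^2-2y\cos\pi q+1)}.$$
Since $\mathrm Ee^{isY}=\exp(-se^{-i\vartheta})$ for $s>0$, the product $VY$ has density $g$; this factorization is Zolotarev's. Thus $G(x)=\mathrm E P_q(x/V)$.

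By inspection, $C^{-1}p_{1/2}\le p_q\le Cp_{1/2}$ and $|yp_q'|+|\partial_qp_q|\le Cp_q$. Moreover,
$$|1-\partial_qP_q(y)|=\frac{|y(y-\cos\pi q)|}{y^2-2y\cos\pi q+1}\le C\min(|y|,1)\le C|P_{1/2}(y)-\tfrac12| .$$
All negative moments of $V$ are finite, so we may differentiate under the expectation. This gives
$$g\le C_0\,g_*,\qquad |xg'|+|\partial_qg|\le Cg,\qquad |1-\partial_qG|\le C|G_*-\tfrac12| . \tag{4}$$
The ratio $g'/g$ is jointly continuous in $(\alpha,q,x)$. By (4), it is bounded in $x$, locally uniformly in $(\alpha,q)$. Dominated convergence gives the continuity of $M_J$.

*Step 2: an envelope.* Put $x=G^{-1}(u)$ and $h(u,q):=g(x)$. Then $\partial_uh=g'/g$, and
$$r:=\partial_uh+\partial_qh=\partial_qg+(1-\partial_qG)\,g'/g .$$
Let $m(x):=x^{-1}\int_0^xg_*$. This function is even, decreases in $|x|$, and dominates $g_*$. By (4), $h+|r|\le Cm(x)$.

Since $G(0)=q$, (4) also gives $|u-q|\le C_0(G_*(|x|)-1/2)$. Therefore
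$$h(u,q)+|r(u,q)|\le Ck_\alpha(u-q),\qquad k_\alpha(v):=m\big(G_*^{-1}(\tfrac12+|v|/C_0)\big),$$
where $k_\alpha(v):=0$ for $|v|\ge C_0/2$. By the Cauchy–Schwarz and Hardy inequalities,
$$\int k_\alpha=2C_0\int_0^\infty m\,g_*\le4C_0\int_0^\infty g_*^2=2C_0\kappa_\alpha . \tag{5}$$

*Step 3: concentration.* We have $\mathrm EV^{-j\alpha}=j!/\Gamma(1+j\alpha)\to j!$, so $V^{-\alpha}$ converges in law to a standard exponential variable as $\alpha\to0$ (cf. Cressie 1975). Hence $2G_*(s^{1/\alpha})-1\to e^{-1/s}$ for every $s>0$.

Given $\delta>0$, choose $s$ with $e^{-1/s}<2\delta/C_0$. For small $\alpha$, the inequality $|u-q|\ge\delta$ then forces $|x|\ge s^{1/\alpha}$. Since $h+|\partial_uh|\le C/|x|$, Stirling's formula gives
$$\sup_{q\in Q,\ |u-q|\ge\delta}(h+|\partial_uh|)\le Cs^{-1/\alpha}=o(\kappa_\alpha). \tag{6}$$
By Plancherel's identity, $\int h\,du=\int g^2=\kappa_\alpha(\cos\alpha\vartheta)^{-1/\alpha}$, which is $\kappa_\alpha(1+o(1))$ uniformly in $q$. Consequently, for every $\chi\in C[0,1]$,
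$$\kappa_\alpha^{-1}\int_0^1\chi(u)h(u,q)\,du\to\chi(q)\quad\text{uniformly on }Q. \tag{7}$$

*Step 4: conclusion.* Take $Q$ containing the support of $\psi$. Since $\partial_uh=r-\partial_qh$, integration by parts in $q$ gives, for every integrable $J$,
$$\kappa_\alpha^{-1}\int\psi M_J\,dq=-\int_0^1J(u)\Big[\kappa_\alpha^{-1}\int(\psi r+\psi'h)\,dq\Big]du .$$
By Step 2, the bracket is bounded uniformly in $u$ and $\alpha$. The left side is thus a uniformly bounded family of linear functionals of $J\in L^1$, and it suffices to prove (i) for $J\in C^1[0,1]$. In that case $M_J=\int J'h\,du$, and (7) gives the limit $\int\psi J'=-\int\psi'J$.

For (ii), fixed $b$ corresponds to
$$q=\tfrac12-(\pi\alpha)^{-1}\arctan\big(b\tan(\pi\alpha/2)\big)\to(1-b)/2.$$
Write $J$ as the sum of a function in $C^1[0,1]$ and a function vanishing near $(1-b)/2$. Apply (7) to the derivative of the first and (6) to the second. The ratio in (ii) is invariant under location and scale, so the result follows. $\square$

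**Proof of Proposition 2.2.** For stable $g$, we have $h_g>0$ on $(0,1)$. By (1), nondecreasing scores have strictly positive cross-information and nonincreasing scores have strictly negative cross-information.

If $J$ is not nondecreasing, its distributional derivative is not a nonnegative measure. Hence $-\int\psi'J<0$ for some nonnegative $\psi\in C_c^1(0,1)$. By Proposition 2.1, $M_J(\alpha,\cdot)$ takes negative values for every small $\alpha$. This proves (i).

If $J$ is not monotone, the same argument applies to $-J$. The continuity of $M_J$ then gives (iii), and (ii) follows. $\square$

**Proof of Proposition 2.3.** If $J_1$ is not monotone, then $c_*=0$, and both infima vanish by Proposition 2.2(ii).

Otherwise we may assume that $J_1$ is nondecreasing. For $c\ge0$, the inequality $\mathrm{ARE}_g\ge c^2$ is then equivalent to $\mathcal J(J_1-cJ_2,g)\ge0$. By Proposition 2.2(i), this holds for all stable $g$ exactly when $J_1-cJ_2$ is nondecreasing. By (1), it then holds for all $g\in\mathcal F$.

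Finally, two nondecreasing functions have nonnegative covariance. Any such $c$ therefore satisfies $\langle J_1-cJ_2,J_2\rangle\ge0$, that is, $c\le\langle J_1,J_2\rangle$. $\square$

The proof of Proposition 2.4 uses quasi-analyticity obtained through approximation, an idea due to Bernstein and Beurling (see Koosis 1988, Chapter VII).

Call a function $F$ on an open interval *tame* if every point has a neighborhood $U$, itself an open interval, and constants $c,C$ with the following property. For every large $N$, there is a holomorphic function $F_N$ on
$$U_N:=\{t:\ \operatorname{Re}t\in U,\ |\operatorname{Im}t|<c/\log N\}$$
such that $|F_N|\le C$ on $U_N$ and $|F_N-F|\le Ce^{-cN}$ on $U$.

**Lemma 5.1.** *A tame function that vanishes on a set of positive measure vanishes identically.*

*Proof.* There is an absolute constant $\gamma\in(0,1)$ with the following property. If $f$ is holomorphic with $|f|\le1$ on $|z|<4$, and $|f|\le\varepsilon\le1$ on a subset of $[-1,1]$ of measure at least one, then $|f|\le\varepsilon^\gamma$ on $[-2,2]$.

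To see this, apply the two-constants theorem (Ransford 1995, Section 4.3) twice. In the upper half-disc of radius 3, the subset has harmonic measure bounded below at all points of $\{|z-i|\le1/2\}$. In the disc of radius 3 with that small disc removed, the small circle has harmonic measure bounded below on $[-2,2]$.

Now suppose that, for all small $\delta$, the zeros of $F$ occupy at least half of $[t_0-\delta,t_0+\delta]$. Normalize so that $C=1$, and put $\delta_N:=c/(4\log N)$. Apply the property above in discs of radius $4\delta_N$ centered successively at $t_0$, $t_0\pm\delta_N$, $t_0\pm2\delta_N$, and so on. As long as these discs stay in $U_N$, after $k$ steps we obtain
$$|F_N|\le\exp(-cN\gamma^k)\quad\text{on }[t_0-k\delta_N,\,t_0+k\delta_N].$$
Take $k=\lceil\lambda\log N\rceil$, with $\lambda>0$ small enough that the discs stay in $U_N$ and $\lambda\log(1/\gamma)<1$. Then $N\gamma^k\to\infty$, so $F=0$ on $|t-t_0|\le\lambda c/4$.

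This applies at a density point of the zero set, so $F$ vanishes on an interval. It also applies at any endpoint of an interval of zeros that lies inside the domain. A maximal such interval must therefore be the whole domain. $\square$

**Lemma 5.2.** *Let $J\in L^2_0$. On the sections of $\Omega$, the function $M_J(\cdot,q)$ is tame for every $q$, and $M_J(\alpha,\cdot)$ is tame for every $\alpha>1$.*

*Proof.* Fix $(\alpha_0,q_0)\in\Omega$. Let $t$ denote the parameter that varies and $t_0$ its base value, and write $g_t$, $G_t$, $J_t$. It suffices to approximate $t\mapsto J_t(u)$ as in the definition of tameness, uniformly and measurably in $u\ne q_0$, and then to integrate against $J$. By reflection we may assume $x_0:=G_{t_0}^{-1}(u)>0$.

*Step 1: integral representations.* Choose $\eta\in(0,\pi/2)$ with $\alpha_0(|\vartheta_0|+\eta)<\pi/2$. Put
$$\zeta:=ie^{-i\eta},\qquad\omega:=e^{-i\alpha(\vartheta+\eta)},\qquad\Lambda(z):=(1-e^{-z})/z .$$
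For $x>0$, Fourier inversion gives
$$G(x)-q=\frac x\pi\operatorname{Re}\int_0^\infty\phi(s)\Lambda(isx)\,ds,\qquad 1-G(x)=\frac1\pi\operatorname{Im}\int_0^\infty e^{-isx}\frac{\phi(s)-1}s\,ds .$$
Rotate both contours to $\arg s=-\eta$, using Jordan's lemma for the second. We obtain
$$G(x)-q=xB^0(t,x),\qquad 1-G(x)=x^{-\alpha}B^\infty(t,x^{-\alpha}),$$
where
$$B^0(t,y):=\frac1\pi\operatorname{Re}\int_0^\infty e^{-i\eta}e^{-\omega s^\alpha}\Lambda(y\zeta s)\,ds,$$
$$B^\infty(t,y):=\frac1\pi\operatorname{Re}\int_0^\infty i\omega s^{\alpha-1}e^{-\zeta s}\Lambda(y\omega s^\alpha)\,ds .$$
Their values at $y=0$ are $\Gamma(1+1/\alpha)\sin(\pi q)/\pi$ and $\Gamma(\alpha)\sin(\pi\alpha(1-q))/\pi$. Both are positive on $\Omega$.

*Step 2: truncation.* Let $B$ be either function. Read the real part as half the sum of the integral and of the same integral with $i$ replaced by $-i$, also in $\zeta$ and $\omega$. The integrands are then holomorphic in $(t,y)$. Let $B_N$ be obtained by restricting the integrals to $s\le N^\theta$, where $\theta:=1+2/\alpha_0$. Put
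$$\Sigma:=\{y_0e^z:\ 0<y_0\le1,\ |z|<\rho\}.$$

For $t\in U_N$ and $1\le s\le N^\theta$, we have $|\arg s^\alpha|\le\theta c$. If $U$, $c$ and $\rho$ are small, then for $y\in\Sigma$ the points $\omega s^\alpha$, $y\zeta s$ and $y\omega s^\alpha$ stay in a fixed sector $|\arg z|\le\pi/2-\varepsilon$. On the right half-plane,
$$|\Lambda(z)|\le1,\qquad |z\Lambda'(z)|\le2,\qquad|\Lambda(z)-1|\le|z|/2.$$
For $s\le1$, those three points are bounded.

The integrands and their $t$-derivatives are therefore dominated by $C(1+|\log s|)s^{\alpha_0/2-1}$ for $s\le1$, and by $Cs^3\exp(-cs^{\alpha_0/2})$ for $s\ge1$. For real $t$, the sector condition holds for all $s$. Hence
$$|B_N|+|\partial_tB_N|\le C\ \text{ on }U_N\times\Sigma,\qquad |B_N-B|\le Ce^{-cN}\ \text{ on }U\times\Sigma . \tag{8}$$
By the third bound on $\Lambda$, the same boundedness and truncation estimates hold for $(B^0(t,y)-B^0(t,0))/y$.

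*Step 3: quantiles.* We treat two cases here.

- If $x_0\ge1$, take $B=B^\infty$ and $y_0=x_0^{-\alpha_0}$, and write $x^{-\alpha}=y_0e^z$.
- If $x_0<1$ and $t=\alpha$, take $B=B^0$ and $y_0=x_0$, and write $x=y_0e^z$.

Put $H(t,z):=e^zB(t,y_0e^z)$, and define $H_N$ from $B_N$ in the same way. Since $q$ is fixed in the second case, in both cases the equation $G_t(x)=u$ becomes $H(t,z)=H(t_0,0)$.

The derivative $d:=H_z(t_0,0)$ equals $x_0^{1+\alpha_0}g_{t_0}(x_0)/\alpha_0$ in the first case and $g_{t_0}(x_0)$ in the second. It is positive and continuous in $y_0\in(0,1]$, and it tends to $B(t_0,0)>0$ as $y_0\to0$. So $d$ is bounded below uniformly in $u$.

By (8), $|H_N(t,z)-H(t_0,z)|\le C(|t-t_0|+e^{-cN})$ for $t\in U_N$ and $|z|<\rho$. Using Cauchy's estimates, choose $\rho'<\rho/2$, then shrink $U$ and take $N$ large, all independently of $u$, so that
$$|\partial_zH_N(t,z)-d|\le d/2,\qquad |H_N(t,0)-H(t_0,0)|\le d\rho'/2$$
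for $t\in U_N$ and $|z|\le\rho'$. Arrange the same bounds for $H$ when $t\in U$.

The map $z\mapsto z-(H_N(t,z)-H(t_0,0))/d$ is then a contraction of $\{|z|\le\rho'\}$ with constant $1/2$. Its fixed point $z_N(t)$ is a uniform limit of iterates, so it is holomorphic in $t$ and measurable in $u$. For real $t$, the fixed point $z(t)$ associated with $H$ is real and gives the true quantile. By (8), $|z_N(t)-z(t)|\le Ce^{-cN}$.

*Step 4: scores.* Differentiating twice gives, in the two cases respectively,
$$J_t(u)=e^{(\log y_0+z)/\alpha}\Big(1+\alpha\frac{H_{zz}}{H_z}\Big),\qquad J_t(u)=\frac{H_z-H_{zz}}{y_0e^zH_z},$$
evaluated at $z=z(t)$. Define the approximants by replacing $(H,z)$ with $(H_N,z_N)$. Recall that $|\partial_zH_N|\ge d/2$.

In the first formula, the exponential is bounded because $\log y_0\le0$ and $\operatorname{Re}(1/\alpha)>0$. In the second, the operator $\partial_z-\partial_z^2$ annihilates $e^zB_N^0(t,0)$, so the last estimate of Step 2 absorbs the factor $1/y_0$. By (8) and Cauchy's estimates, the approximants are uniformly bounded on $U_N$ and lie within $Ce^{-cN}$ of $J_t(u)$ on $U$.

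*Step 5: the remaining case.* Suppose that $t=q$, $\alpha>1$ and $x_0<1$. Then $\phi$ decays faster than exponentially, so $G$ is holomorphic in $(q,x)$ near $\{q_0\}\times[0,1]$. On that compact set, $g>0$. By the implicit function theorem and compactness, $J_t(u)$ itself has a uniformly bounded holomorphic extension to a fixed disc around $q_0$. $\square$

**Proof of Proposition 2.4.** Let $J\in L_0^2$, and suppose that the zero set has positive measure. Then so does the zero set of $M_J$ in $\Omega$. We apply Lemmas 5.1 and 5.2 three times.

First, by Fubini's theorem, there is a set $Q$ of positive measure such that $M_J(\cdot,q)$ vanishes on a set of positive measure for each $q\in Q$. Hence $M_J(\cdot,q)\equiv0$ for $q\in Q$.

Second, choose $\alpha_1\in(1,2)$ such that $Q\cap(1-1/\alpha_1,1/\alpha_1)$ has positive measure. For every $\alpha\in(1,\alpha_1)$, the function $M_J(\alpha,\cdot)$ vanishes on that set, and so it vanishes identically.

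Third, let $q\in(0,1)$ be arbitrary. Then $M_J(\cdot,q)$ vanishes on an interval to the right of $1$, and so it vanishes identically.

Thus $M_J\equiv0$ on $\Omega$. By Proposition 2.1, $J$ has zero distributional derivative, so $J=0$. The statement about spans follows by taking orthogonal complements. $\square$

For Proposition 3.1(ii) we need linearity beyond the range covered by (2). Write $\mathcal J=\mathcal J(J,g)$.

**Lemma 5.3.** *Let (A1) and (B) hold, with bounded $\mathbf c_i$, stable $g$ and locally absolutely continuous $J$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm P\Big(\sup_{R\le|\tau|\le\delta\sqrt n}\frac{|S_J(\tau)+\mathcal J\tau|}{|\tau|}>\varepsilon\Big)=0 .$$

*Proof.* By the Jordan decomposition, we may assume that $J$ is nondecreasing, so that $\mathcal J\ge0$. We use two results of Hájek (1968).

- Theorem 3.1: for the ranks of independent continuous variables and nondecreasing $a_1,\dots,a_n$, we have $\operatorname{Var}\sum_id_ia_{R_i}\le21\max_i(d_i-\bar d)^2\sum_i(a_i-\bar a)^2$.
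- Lemma 5.1: a nondecreasing, locally absolutely continuous $J\in L^2$ can be written as $P+J_+-J_-$, where $P$ is a polynomial and $J_\pm$ are nondecreasing with arbitrarily small $L^2$ norms.

*Moments.* For nondecreasing $J_0\in L^2$, the first result bounds the variance of each coordinate of $S_{J_0}(\tau)$ by $C\|J_0\|^2$, for all $\tau$. This statistic is a fixed function of the variables $\epsilon_i-t_i$, where $t_i:=n^{-1/2}\mathbf d_i'\tau$. Their Fisher information for $\tau$ is $\|J_g\|^2\mathbf I_K$. Since $\mathrm ES_{J_0}(0)=0$, the Cramér–Rao inequality gives $|\mathrm ES_{J_0}(\tau)|\le C\|J_0\||\tau|$.

Given $\epsilon_i=x$, the normalized rank $R_i/(n+1)$ has variance $O(1/n)$. Because $g'$ is bounded and $\sum_jt_j=0$, its mean is
$$n^{-1}\sum_jG(x-t_i+t_j)+O(1/n)=G(x)-t_ig(x)+O\big((1+|\tau|^2)/n\big).$$
Taylor's formula and the identity $\mathcal J(P,g)=\int P'(G)g^2$ now give
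$$\mathrm ES_P(\tau)=-\mathcal J(P,g)\tau+O\big(n^{-1/2}(1+|\tau|^2)\big).$$
Combining these bounds, for every $\varepsilon'>0$ there is $\delta>0$ such that, for large $n$,
$$|\mathrm ES_J(\tau)+\mathcal J\tau|\le\varepsilon'|\tau|\qquad\text{whenever }1\le|\tau|\le3\delta\sqrt n . \tag{9}$$

*Uniformity.* The map $-S_J$ is a subgradient of Jaeckel's (1972) convex dispersion. Hence $T_k(x):=-2^{-k}S_J(2^kx)$ satisfies $(T_k(y)-T_k(x))'(y-x)\ge0$.

Fix $\xi\le1/2$ and a finite $\xi/2$-net of $\{1/2\le|y|\le3\}$. Suppose that $|T_k(y)-\mathcal Jy|\le\xi$ on the net. Let $1\le|x|\le2$ and $w:=T_k(x)-\mathcal Jx\neq0$, and choose a net point $y$ within $\xi/2$ of $x+\xi w/|w|$. Then
$$\tfrac12\xi|w|\le w'(y-x)\le(T_k(y)-\mathcal Jx)'(y-x)\le(\xi+\tfrac32\mathcal J\xi)\tfrac32\xi .$$
So $|w|\le(3+5\mathcal J)\xi$, which is at most $\varepsilon$ for small $\xi$.

Take $\varepsilon'=\xi/6$ in (9). For $2\le2^k\le\delta\sqrt n$, Chebyshev's inequality shows that the supposition fails with probability at most $C_\xi4^{-k}$. Summing over those $k$ with $2^k\ge R/2$ completes the proof. $\square$

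**Proof of Proposition 3.1.** By (2) and (3), $D=S_J(\tau_0)$ is asymptotically $\mathcal N(0,\sigma^2\mathbf I_K)$, where
$$\sigma=\big\|J-\mathcal J J_{\rm L}/(2h_g(1/2))\big\|.$$
This is positive because $J$ is not monotone. Hence $|\tau_0|$, $|D|$ and $1/|D|$ are all $O_P(1)$. Put $\tau(v):=\tau_0+vD$, so that $\ell(v)=D'S_J(\tau(v))$ and $\hat\beta_J-\beta=\nu\tau(\hat v)$.

(i) For fixed $v_1$, (2) gives $\ell(v)=(1-\mathcal Jv)|D|^2+o_P(1)$ uniformly on $[0,v_1]$. Since $\mathcal J\le0$, we have $\ell>0$ on $[0,v_1]$ with probability tending to one. Thus $\hat v\to\infty$, and so $|\tau(\hat v)|\to\infty$, in probability.

(ii) Take $\varepsilon=|\mathcal J|/2$ in Lemma 5.3, and call the resulting constant $\delta_0$. For large $L$ and $R$, the following hold with limiting probability as close to one as we wish: $|\tau_0|\le L$, $1/L\le|D|\le L$, and the supremum in the lemma is at most $\varepsilon$.

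Let $v_1:=L(R+4L)$. If $v\ge v_1$ and $|\tau(v)|\le\delta_0\sqrt n$, then $|\tau(v)|\ge R$, and
$$\ell(v)\ge|\mathcal J|\big(D'\tau(v)-\tfrac12|D||\tau(v)|\big)\ge\tfrac12|\mathcal J||D|\big(v|D|-3|\tau_0|\big)>0 .$$
Part (i) covers $v\le v_1$. Hence $|\tau(\hat v)|\ge\delta_0\sqrt n-O_P(1)$. Since $\sqrt n\,\nu\to\mathbb K$, the claim holds for any $\delta<\delta_0\lambda_{\min}(\mathbb K)$.

The proof is unchanged if $\hat\beta_{\rm LAD}$ is discretized. In that case $\tau_0$ lies, with high probability, in a deterministic set of bounded cardinality, which again gives $1/|D|=O_P(1)$. $\square$

**Proof of Proposition 3.2.** By (2) and (3), $\hat\mu_k\to\mu_k:=\langle J_k,J_g\rangle$ in probability, and $\mu'\boldsymbol\Gamma^{-1}\mu=\|\Pi J_g\|^2>0$. Hence $\hat w$ converges to a vector $w$ with $w'\mu=1$ and $w'\boldsymbol\Gamma w=\|\Pi J_g\|^{-2}$. By (2) again,
$$\nu^{-1}(\hat\beta^*-\beta)=\tau_0+\sum_kw_k\big(S_{J_k}(0)-\mu_k\tau_0\big)+o_P(1)=\sum_kw_kS_{J_k}(0)+o_P(1).$$
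The central limit theorem gives the stated law.

Part (i) follows from Proposition 2.4. In (ii), $\|\Pi J_g\|\ge\langle J_{\rm L},J_g\rangle=2h_g(1/2)$, and $\Pi J_g=J_g$ when $g=f_{\alpha_0,b_0}$. For (iii), Proposition 2.4 and separability provide a linearly independent sequence of stable scores indexed in $A$ whose span is dense. Along this sequence, $\|\Pi J_g\|^2$ increases to the Fisher information $\|J_g\|^2$. $\square$
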